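# A Short Proof of Subsequential Convergence for a Nonmonotone Smoothing Newton Method on Monotone Weighted Complementarity Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Liu, Zhang and Chen proposed a smoothing Newton method with a max-type nonmonotone line search for the weighted complementarity problem. We give a short, self-contained proof of its global convergence theorem: if the defining map is continuously differentiable and satisfies their rank and monotonicity assumption, then every accumulation point of the iterates is a solution. One constant in their smoothing function must be corrected, because the printed value doubles the weight vector. The proof follows a convergent subsequence forward through one memory window. It needs neither the classical backward induction nor boundedness of the iterates. We also show that, under their local regularity hypotheses, the rate is quadratic exactly when the memory is zero and the line search constant permits unit steps.**

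*Index Terms*—**weighted complementarity problem, smoothing Newton method, nonmonotone line search, global convergence.**

## I. Introduction

Given a continuously differentiable map $G:R^{2n+m}\to R^{n+m}$ and a weight $w\in R^n_+$, the weighted complementarity problem (WCP) asks for $(x,s,y)\in R^n\times R^n\times R^m$ with

$$x\ge0,\quad s\ge0,\quad G(x,s,y)=0,\quad xs=w, \tag{1}$$

where $xs$ is the componentwise product. Ordinary complementarity problems correspond to $w=0$.

Potra [2] introduced the WCP as a model for equilibria. Smoothing Newton methods in the spirit of Qi, Sun and Zhou [3] were developed for it by Zhang [4] and by Tang and Zhang [5]. Liu, Zhang and Chen [1] proposed a variant whose line search looks back at the last $S+1$ merit values. It combines the maximum rule of Grippo, Lampariello and Lucidi [6] with weights like those of Zhang and Hager [7]. Their main result [1, Theorem 4] says that, under Assumption 1 below, every accumulation point of the iterates solves (1).

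The proof in [1] follows the backward induction of [6]. It selects an index attaining the maximum in each window, shows that the preceding step tends to zero, transfers the limiting merit value to the preceding iterate, and repeats. As carried out in [1], this requires a uniform bound on the inverse Jacobians and uniform continuity of the merit function. Assumption 1 supplies neither.

The same induction appears in the most recent analyses of the maximum rule that we know. Liu, Mordukhovich and Shen [8, Lemma 3.7] use it on a bounded level set. Jia and Wang [9, Proposition 4.1] localize it, and so avoid boundedness for a proximal gradient method.

We argue forward instead. Suppose that the window maxima decrease to a positive limit $W_*$. Then every convergent subsequence of iterates has a further subsequence whose successors converge to a point of merit less than $W_*$. After $S+1$ repetitions a whole window lies below $W_*$, which is absurd. This argument has the following features.

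1) It uses no maximizing indices, no proof that the steps vanish, and no uniform estimates. Its only descent estimate is the one already needed to show that the line search terminates.
2) It adds no hypothesis to [1, Theorem 4] and gives a stronger conclusion: if one accumulation point exists, the whole residual sequence tends to zero. The constant in the smoothing function must be corrected (Remark 1), since the theorem is otherwise false.
3) It bypasses the intermediate result [1, Theorem 3], which can fail when there is no accumulation point (Example 2).

The ingredients have precedents. Estimates over whole windows occur in Dai [10] and in Birgin, Martínez and Raydan [11]. Jia and Wang [9] also use the fact that boundedness passes to the next window of iterates. A positive lower bound for step sizes along a bounded subsequence is a standard device; see, for example, Kanzow and Lehmann [12]. Related convergence results for nonmonotone methods are due to Bonettini [13] and to Aragón-Artacho et al. [14]. Our contribution is to show that, for the method of [1], a forward argument by continuity replaces the backward induction altogether.

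Section II treats the smoothing function and Section III the algorithm. Section IV proves the main theorem and then, separately, determines when the local rate is quadratic. Section V gives two examples, and Section VI concludes. The complete proof of the main result consists of Lemmas 1–3 and the proof of Theorem 1.

## II. Preliminaries

For $r\ge0$ and $0\le\varepsilon\le1$, let

$$\phi_r(\varepsilon,u,v)=(1+\varepsilon)(u+v)-\sqrt{(u+\varepsilon v)^2+(v+\varepsilon u)^2+2(1-\varepsilon)r+2\varepsilon^2}. \tag{2}$$

Write $z=(\varepsilon,x,s,y)$ and $\Omega=(0,1]\times R^{2n+m}$, and define

$$M(z)=\begin{pmatrix}\varepsilon\\ G(x,s,y)\\ \big(\phi_{w_i}(\varepsilon,x_i,s_i)\big)_{i=1}^n\end{pmatrix},\qquad \theta(z)=\tfrac12\|M(z)\|^2 .$$

The map $M$ is continuous on the closure of $\Omega$. The equation $\phi_r(0,u,v)=0$ means that $u+v\ge0$ and $uv=r$, or equivalently that $u,v\ge0$ and $uv=r$. Hence

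$$M(z)=0\iff \varepsilon=0\ \text{ and }\ (x,s,y)\text{ solves (1)}. \tag{3}$$

**Remark 1.** Formula (4) of [1] has $4(1-\varepsilon)r$ where (2) has $2(1-\varepsilon)r$, so the printed function is our $\phi_{2r}$. Since $w$ is arbitrary, everything below also applies to the printed algorithm, with $2w$ in place of $w$. Its accumulation points are therefore zeros of its own residual map, but they satisfy $xs=2w$. The correction is necessary when $w\ne0$; see Example 1.

The following is the standing assumption of [1].

**Assumption 1.** At every point, $G'_y$ has rank $m$, and

$$G'_x\Delta x+G'_s\Delta s+G'_y\Delta y=0\quad\Longrightarrow\quad\langle\Delta x,\Delta s\rangle\ge0 .$$

The next lemma is [1, Theorem 1], and we include its standard proof.

**Lemma 1.** Under Assumption 1, $M$ is continuously differentiable near each $z\in\Omega$, and $M'(z)$ is nonsingular.

*Proof.* Put $a=u+\varepsilon v$ and $b=v+\varepsilon u$, and let $\rho$ be the square root in (2). For $0<\varepsilon\le1$ we have $\rho>\max\{|a|,|b|\}$. Thus $\phi_r$ is smooth near such a point, and

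$$\partial_u\phi_r=\Big(1-\frac a\rho\Big)+\varepsilon\Big(1-\frac b\rho\Big)>0,\qquad \partial_v\phi_r=\varepsilon\Big(1-\frac a\rho\Big)+\Big(1-\frac b\rho\Big)>0 .$$

Let $M'(z)\Delta z=0$. The first row gives $\Delta\varepsilon=0$. The last $n$ rows then give $\Delta s_i=-\lambda_i\Delta x_i$ with $\lambda_i>0$. By the middle rows and Assumption 1,

$$0\le\langle\Delta x,\Delta s\rangle=-\sum_i\lambda_i(\Delta x_i)^2 .$$

So $\Delta x=\Delta s=0$, and the rank condition gives $\Delta y=0$. ∎

## III. The Nonmonotone Smoothing Newton Method

Let $e=(1,0,\dots,0)^T$. Under Assumption 1, the Newton direction

$$d(z,\gamma)=M'(z)^{-1}\big(\gamma e-M(z)\big)$$

is continuous on $\Omega\times R$, by Lemma 1. Its first component is $\gamma-\varepsilon$. We now state Algorithm 1 of [1], with its recursions for $\Upsilon_k$ and $\gamma_k$ rewritten in equivalent form.

**Algorithm 1.**

*Step 0.* Choose $\tau,l\in(0,1)$, $\delta\in(0,\sqrt2)$, an integer $S\ge0$, and numbers $\xi_k\ge0$ with $\xi_k\to0$. Choose $z^0\in\Omega$ with $\varepsilon_0\ge\delta$. Set $c=\tau(2-\sqrt2\delta)$, $q_0=1$ and $k=0$.

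*Step 1.* Compute

$$W_k=\max_{\max\{0,k-S\}\le j\le k}\theta(z^j),\qquad \Upsilon_k=\Big(1-\frac1{q_k}\Big)\theta(z^k)+\frac{W_k}{q_k},\qquad \gamma_k=\delta\min\{1,\Upsilon_0,\dots,\Upsilon_k\}.$$

*Step 2.* Set $\Delta z^k=d(z^k,\gamma_k)$.

*Step 3.* Let $\beta_k$ be the largest $t\in\{1,l,l^2,\dots\}$ with

$$\theta(z^k+t\Delta z^k)\le(1-ct)\Upsilon_k. \tag{4}$$

*Step 4.* Set $z^{k+1}=z^k+\beta_k\Delta z^k$ and $q_{k+1}=\xi_kq_k+1$. Increase $k$ by one and go to Step 1.

The bound $\varepsilon_0\le1$ is implicit in [1], where the smoothing function is defined only for $0\le\varepsilon\le1$. We omit the stopping test $M(z^k)=0$, which is never met because $\varepsilon_k>0$ by Lemma 3.

Call a triple $(z,\gamma,\Upsilon)$ *admissible* if

$$0<\gamma\le\varepsilon\le1,\qquad \theta(z)\le\Upsilon,\qquad \gamma\le\delta\sqrt\Upsilon. \tag{5}$$

For such a triple, $z+t\,d(z,\gamma)\in\Omega$ for all $t\in[0,1]$, because its first component lies in $[\gamma,\varepsilon]$. The next estimate is the usual one; compare [1, (28)].

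**Lemma 2.** Let Assumption 1 hold and let $(z,\gamma,\Upsilon)$ be admissible. Then, for all sufficiently small $t>0$,

$$\theta\big(z+t\,d(z,\gamma)\big)<(1-ct)\Upsilon .$$

*Proof.* Put $d=d(z,\gamma)$. Since $\varepsilon\le\|M(z)\|\le\sqrt{2\Upsilon}$,

$$\theta'(z)d=\gamma\varepsilon-2\theta(z)\le\sqrt2\delta\Upsilon-2\theta(z).$$

For $0<t\le\frac12$ it follows that

$$\theta(z+td)\le(1-2t)\theta(z)+\sqrt2\delta t\Upsilon+o(t)\le\big(1-(2-\sqrt2\delta)t\big)\Upsilon+o(t).$$

The claim follows because $c<2-\sqrt2\delta$ and $\Upsilon>0$. ∎

**Lemma 3.** Under Assumption 1, Algorithm 1 is well defined and every triple $(z^k,\gamma_k,\Upsilon_k)$ is admissible. Moreover, $\{W_k\}$ is nonincreasing, and $W_k$ and $\Upsilon_k$ have a common limit $W_*\ge0$.

*Proof.* Suppose that $z^0,\dots,z^k\in\Omega$ have been generated and that $\gamma_k\le\varepsilon_k$; this holds for $k=0$. Since $q_k\ge1$, Step 1 gives

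$$0<\theta(z^k)\le\Upsilon_k\le W_k,\qquad 0<\gamma_k\le\delta\min\{1,\Upsilon_k\}\le\delta\sqrt{\Upsilon_k}.$$

So the $k$th triple is admissible, and Step 3 terminates by Lemma 2. Then $z^{k+1}\in\Omega$ and $\varepsilon_{k+1}\ge\gamma_k\ge\gamma_{k+1}$, which completes the induction.

By (4), $\theta(z^{k+1})\le W_k$. Hence $W_{k+1}\le W_k$, and $W_k$ has a limit $W_*\ge0$. For large $k$ we have $\xi_k\le\frac12$ and so $q_{k+1}\le\max\{q_k,2\}$. Thus $\{q_k\}$ is bounded and $q_{k+1}=1+\xi_kq_k\to1$. Finally, $W_k/q_k\le\Upsilon_k\le W_k$ gives $\Upsilon_k\to W_*$. ∎

## IV. Convergence Properties

**Theorem 1.** Let Assumption 1 hold. If $\{z^k\}$ has an accumulation point, then $W_*=0$ and $M(z^k)\to0$. In particular, every accumulation point $(\varepsilon_*,x^*,s^*,y^*)$ has $\varepsilon_*=0$, and $(x^*,s^*,y^*)$ solves the WCP (1).

*Proof.* Suppose that $W_*>0$. The numbers $\Upsilon_k$ are positive and have a positive limit, so $\gamma_k$ decreases to some $\gamma_*>0$.

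*Claim. If $z^k$ converges along an infinite index set $K$, then along an infinite subset of $K$ the successors $z^{k+1}$ converge to a point at which $\theta<W_*$.*

Let $z^k\to\bar z$ along $K$. Passing to the limit in (5) shows that $(\bar z,\gamma_*,W_*)$ is admissible. In particular $\bar z\in\Omega$, so $\Delta z^k\to\bar d:=d(\bar z,\gamma_*)$ along $K$. By Lemma 2, some $t=l^i$ satisfies

$$\theta(\bar z+t\bar d)<(1-ct)W_* .$$

This inequality is strict, so by continuity the same $t$ passes the test (4) for all large $k\in K$. For these $k$, the step size $\beta_k$ lies in the finite set $\{1,l,\dots,l^i\}$, and hence takes one value $\beta$ infinitely often. Along those indices $z^{k+1}\to\bar z+\beta\bar d$, and (4) gives

$$\theta(\bar z+\beta\bar d)\le(1-c\beta)W_*<W_* .$$

This proves the claim.

Start with a convergent subsequence and apply the claim $S+1$ times, each time to the convergent subsequence of successors just obtained. This yields an infinite set of indices $k$ along which each of $\theta(z^{k+1}),\dots,\theta(z^{k+S+1})$ has a limit less than $W_*$. But the maximum of these $S+1$ numbers is $W_{k+S+1}\ge W_*$, a contradiction.

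Therefore $W_*=0$ and $\theta(z^k)\le W_k\to0$. Every accumulation point is a zero of $M$ by continuity, and (3) finishes the proof. ∎

**Remark 2.** Theorem 3 of [1] asserts that $\beta_k\Upsilon_k\to0$. This follows from Theorem 1 whenever an accumulation point exists, which is the only case needed in [1]. Example 2 shows that it can fail otherwise.

The proof of the main result is now complete. We turn to [1, Theorem 5], which asserts local quadratic convergence and whose proof is omitted there. That assertion does not hold for all permitted parameters, and the next theorem gives the exact condition. Part (a) adapts the standard argument of [3].

Here $\partial M$ denotes Clarke's generalized Jacobian, with (2) also used for $\varepsilon<0$. Convergence is *R-quadratic* if $\limsup_k\|z^k-z^*\|^{1/2^k}<1$, a property implied by Q-quadratic convergence.

**Theorem 2.** Let Assumption 1 hold and let $z^*$ be an accumulation point of $\{z^k\}$.

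(a) Suppose that $c<1$, that all matrices in $\partial M(z^*)$ are nonsingular, and that $G'$ is Lipschitz near $(x^*,s^*,y^*)$. Then $z^k\to z^*$, $\beta_k=1$ for large $k$, and

$$\|z^{k+1}-z^*\|=O\Big(\max_{0\le i\le S}\|z^{k-i}-z^*\|^2\Big).$$

In particular, the convergence is Q-quadratic when $S=0$.

(b) If $S\ge1$ or $c\ge1$, then $\{z^k\}$ does not converge to $z^*$ R-quadratically.

*Proof.* By Theorem 1, $M(z^*)=0$ and $\Upsilon_k\to0$.

(a) We first show that, as $z\to z^*$ in $\Omega$,

$$M(z)-M'(z)(z-z^*)=O(\|z-z^*\|^2). \tag{6}$$

This is Taylor's formula for every component with a Lipschitz derivative near $z^*$. The only other components are the $\phi_{w_i}$ with $w_i=x_i^*=s_i^*=0$. With $\zeta=(\varepsilon,x_i,s_i)$, such a component has the form $p(\zeta)-\|a(\zeta)\|$, where

$$p=(1+\varepsilon)(x_i+s_i),\qquad a=(x_i+\varepsilon s_i,\ s_i+\varepsilon x_i,\ \sqrt2\,\varepsilon).$$

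Both are polynomial and vanish at $\zeta=0$. The corresponding component of (6) is therefore

$$(p-p'\zeta)-\big\langle a/\|a\|,\ a-a'\zeta\big\rangle=O(\|\zeta\|^2).$$

The same description shows that $M$ is Lipschitz near $z^*$, so $M'$ is bounded on $\Omega$ near $z^*$. Every limit of $M'(z)$ as $z\to z^*$ in $\Omega$ belongs to $\partial M(z^*)$ and is nonsingular. Hence $M'(z)^{-1}$ is bounded on $\Omega\cap B$ for a small ball $B$ centered at $z^*$. After shrinking $B$, (6) gives on $\Omega\cap B$

$$z-z^*=M'(z)^{-1}M(z)+O(\|z-z^*\|^2),\qquad\text{and hence}\qquad \|z-z^*\|^2=O(\theta(z)).$$

Since $\gamma_k\le\delta\Upsilon_k$ and $\theta(z^k)\le\Upsilon_k$, every $z^k\in B$ satisfies

$$z^k+\Delta z^k-z^*=\gamma_kM'(z^k)^{-1}e+O(\|z^k-z^*\|^2)=O(\Upsilon_k).$$

So, if $k$ is large and $z^k\in B$, then $z^k+\Delta z^k\in B$ and

$$\theta(z^k+\Delta z^k)=O(\Upsilon_k^2)\le(1-c)\Upsilon_k .$$

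Thus $\beta_k=1$ and $z^{k+1}\in B$. As $z^*$ is an accumulation point, induction shows that this holds for all large $k$. Consequently $\|z^{k+1}-z^*\|=O(W_k)$, which tends to zero. The Lipschitz continuity of $M$ bounds $W_k$ by a multiple of the stated maximum.

(b) Since $\|z^k-z^*\|\ge\varepsilon_k$, it suffices to prove that $\log(1/\varepsilon_k)=o(2^k)$.

Let $S\ge1$, and put $Q=\sup_kq_k$ and $\mu=\delta/(2Q)$. For $k\ge1$ and $j\le k$,

$$\Upsilon_j\ge\frac{W_j}{Q}\ge\frac{W_k}{Q}\ge\frac{\theta(z^{k-1})}{Q}\ge\frac{\varepsilon_{k-1}^2}{2Q}.$$

Therefore $\varepsilon_{k+1}\ge\gamma_k\ge\mu\varepsilon_{k-1}^2$, that is, $\mu\varepsilon_{k+1}\ge(\mu\varepsilon_{k-1})^2$. This gives $\log(1/\varepsilon_k)=O(2^{k/2})$.

If $c\ge1$, then $t=1$ never satisfies (4), because $\theta>0$ on $\Omega$. Thus $\beta_k\le l$, so $\varepsilon_{k+1}\ge(1-l)\varepsilon_k$ and $\log(1/\varepsilon_k)=O(k)$. ∎

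## V. Examples

The following examples justify the departures from the statements in [1]. They are not used in the proofs above.

**Example 1 (the constant and the rate).** Let $n=m=1$, $w>0$ and $G(x,s,y)=(x-s,\,y)$. Assumption 1 holds. Since $M(z^k)$ is bounded, so are $x^k-s^k$, $y^k$ and

$$\phi_w(\varepsilon_k,x^k,s^k)=(1+\varepsilon_k)\big(2x^k-\sqrt2\,|x^k|\big)+O(1).$$

Hence $\{z^k\}$ is bounded, and by Theorem 1 it converges to $z^*=(0,\sqrt w,\sqrt w,0)$.

The map $M$ is smooth near $z^*$. Its Jacobian at $z^*$ is nonsingular, because $\partial_u\phi_w=\partial_v\phi_w=\frac12$ there. All hypotheses of [1, Theorem 5] therefore hold, yet by Theorem 2(b) the rate is not quadratic when $S\ge1$. With the constant printed in [1], the limit has $x=s=\sqrt{2w}$ and does not solve (1).

**Example 2 ($\beta_k\Upsilon_k$ need not tend to zero).** Let $n=1$, $m=2$, $w=0$ and

$$G(x,s,y)=\big(x-s,\ e^{-y_1},\ y_2+h(y_1)\big).$$

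Assumption 1 holds for every smooth $h$. Take $S=1$, $\xi_k=0$ and $\delta=\varepsilon_0=l=\frac12$, and choose $\tau$ so that $c=\frac12$. Then $\Upsilon_k=W_k$.

Put $P(u)=(\frac12,\frac13,\frac13,u,0)$. Since $\phi_0(\frac12,\frac13,\frac13)=0$,

$$f(u):=\theta(P(u))=\tfrac18+\tfrac12e^{-2u}+\tfrac12h(u)^2 .$$

Wherever $h'(u)=-h(u)$, the Newton direction is $d(P(u),\frac12)=(0,0,0,1,0)$.

Define

$$a_0=0,\quad a_{j+1}=a_j+1+2^{-j-1},\qquad F_0=4,\quad F_{j+1}=(1-2^{-j-2})F_j ,$$

so that $2\le F_j\le4$. Prescribe

$$f(a_j)=F_j,\qquad f(a_j+1)=1,\qquad f(a_j+1+2^{-i})=5\quad(0\le i\le j).$$

The points of the third kind lie in $(a_{j+1},a_{j+1}+1)$. All the listed points are thus distinct and nonnegative, and they have no finite accumulation point. The prescribed values exceed $\frac58$, so some smooth $h$ realizes them and satisfies $h'=-h$ at all these points.

Start from $z^0=P(0)$. By induction,

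$$z^{2j}=P(a_j),\qquad z^{2j+1}=P(a_j+1),\qquad \Upsilon_{2j}=\Upsilon_{2j+1}=F_j,\qquad \gamma_k=\tfrac12 .$$

Indeed, at iteration $2j$ the unit step is accepted because $1\le F_j/2$. At iteration $2j+1$ the steps $1,\dots,2^{-j}$ give the value $5$ and are rejected, while $2^{-j-1}$ satisfies (4) with equality. Hence $\beta_{2j}\Upsilon_{2j}\ge2$ for every $j$, contrary to [1, Theorem 3]. Here $\|z^k\|\to\infty$, as Theorem 1 requires.

## VI. Conclusions

Under Assumption 1, and with the constant corrected as in (2), every accumulation point of the method of [1] solves the WCP. The proof needs only one strict descent inequality, continuity of the Newton direction, and a forward pass through one memory window. Under the local hypotheses of [1], the convergence is quadratic if and only if $S=0$ and $\tau(2-\sqrt2\delta)<1$.
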